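# A Three-Query Quasi-Random PCP of Subexponential Size and the Hardness of MAX $\frac n2$-DENSE-SUBGRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well MAX $\frac n2$-DENSE-SUBGRAPH can be approximated. Assuming that SAT has no subexponential algorithm, we prove that the ratio 0.907 cannot be reached, even in quasi-polynomial time. Under the same assumption no constant ratio above 11/12 is possible for MAX $\frac n2$-UNCUT, above 21/22 for MAX $\frac n2$-DIRECTED-UNCUT, or above 1/2 for the densest half of a 3-uniform hypergraph. These bounds follow from our main result, a quasi-random PCP with three queries and length $2^{O(N^\delta)}$ for formulas of length $N$, for every $\delta>0$. In Khot's quasi-random PCP the number of queries grows as $\delta$ decreases. The new PCP is a worst-case counterpart of Feige's hypothesis on random 3XOR.

**Key words:** MAX $\frac n2$-DENSE-SUBGRAPH, Graph bisection, Hardness of approximation, Quasi-random PCP.

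## 1. Introduction

Given a graph or digraph with an even number $n$ of vertices and nonnegative edge weights, a bisection problem asks for the best set $S$ of $n/2$ vertices. In MAX $\frac n2$-DENSE-SUBGRAPH (DSP) we maximize the weight of the edges inside $S$. In MAX $\frac n2$-UNCUT (UC) we maximize the weight of the edges that are not cut. In MAX $\frac n2$-DIRECTED-BISECTION (MDB) we maximize the weight of the arcs leaving $S$, and in MAX $\frac n2$-DIRECTED-UNCUT (DUC) the weight of all other arcs. An algorithm has ratio $\alpha$ if it always returns at least $\alpha$ times the optimum.

Halperin and Zwick [11] treated these problems by semidefinite programming. Xu, Han, Huang and Zhang [22] raised their ratios to 0.6458 for MDB and 0.6236 for DSP. Raghavendra and Tan [16] brought in the Lasserre hierarchy, and Wu, Du and Xu [21] applied it to the whole family. Austrin, Benabbas and Georgiou [2] obtained 0.9401 for MAX 2-SAT with a bisection constraint, which contains DUC.

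How far can such ratios be raised? MDB inherits the hardness of MAX DICUT, by adding isolated vertices. This gives the limit 12/13 unless P = NP [12], and 0.87461 under the Unique Games Conjecture [6]. DSP, UC and DUC inherit nothing, because they are trivial without the size constraint.

Feige [9] obtained hardness results for dense subgraphs and minimum bisection from the hypothesis that random 3SAT, and hence random 3XOR, is hard to refute. His reductions use the fact that the three variables of a clause in a random instance look independent under every assignment. Raghavendra, Steurer and Tulsiani [15] used the Small-Set Expansion Hypothesis instead. Khot [14] produced the independence property from worst-case instances. His *quasi-random PCP* rules out approximation schemes unless SAT has randomized subexponential algorithms. It uses many queries, and the resulting gaps vanish as the exponent in the assumption tends to zero. Recently Rashkovits [17] derived NP-hardness of DSP from statements in a preprint of OpenAI, for a ratio within $10^{-7}$ of 1.

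We work under the following hypothesis, which is implied by the Exponential Time Hypothesis.

**Hypothesis H.** There is $\delta>0$ such that SAT on formulas of length $N$ cannot be decided in time $2^{O(N^\delta)}$.

We construct a quasi-random PCP that needs only three queries, for every $\delta$. Under H it gives the limits 0.907 for DSP, 11/12 for UC and 21/22 for DUC. We know of no comparable constants under a standard worst-case assumption. In particular, the best ratio for DUC lies between 0.9401 and 0.9546. For the densest half of an $r$-uniform hypergraph we obtain the limit $2^{-r+O(\sqrt r)}$, while a random half achieves about $2^{-r}$. Our reductions are deterministic. The results hold for randomized algorithms if H is assumed for them.

Section 2 recalls Khot's verifier and describes ours. Section 3 analyzes it, and Section 4 derives the bounds. Section 5 discusses what remains open.

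## 2. Khot's Verifier and Our Improved Verifier

For each $\delta>0$, Khot's verifier reads a constant number $r=r(\delta)$ of positions in a proof of length $2^{O(N^\delta)}$. For a satisfiable formula, some half of the positions contains all the queries with probability about $2\cdot2^{-r}$. For an unsatisfiable formula, every half contains them with probability about $2^{-r}$. He starts from the minimum distance problem and uses a polynomial encoding.

We start from the same problem, in the following form.

**Theorem 2.1** (Austrin and Khot [3]). *There are $\gamma>0$ and a deterministic polynomial-time map from formulas to pairs $(\mathcal C,d)$, where $\mathcal C\subseteq\mathbb F_2^m$ is a nonzero linear code and $\gamma m\le d\le m$. The minimum distance of $\mathcal C$ is at most $d$ if the formula is satisfiable, and at least $(1+\gamma)d$ otherwise.*

Our output is a *block system*. It consists of a finite set $\Omega$ of proof positions, a finite vector space $A$ over $\mathbb F_2$, and an explicitly listed distribution on pairs $(L,\Delta)$ with $L:A\to\Omega$ and $\Delta\in A$. Let $\pi$ be the law of $L(a)$ for uniform $a$. For $0<\varepsilon<1$, the system is

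* **$\varepsilon$-linear** if there is $\sigma:\Omega\to\mathbb F_2$ such that, with probability at least $1-\varepsilon$, the map $\sigma\circ L$ is linear and $\sigma(L(\Delta))=1$;
* **$\varepsilon$-quasi-random** if every $f:\Omega\to[-1,1]$ with $E_\pi f=0$ satisfies
$$E_L\max_\beta\big|\widehat{f\circ L}(\beta)\big|\le\varepsilon, \tag{2.1}$$
where the maximum is over all Fourier coefficients on $A$.

The verifier picks uniform $a,a'\in A$ and reads the positions $L(a)$, $L(a')$ and $L(a+a'+b\Delta)$, where $b\in\{0,1\}$. In the first case the three bits of $\sigma$ are nearly uniform subject to having parity $b$. In the second case the three bits of every proof are nearly independent (Lemma 4.1).

The main idea is to encode a codeword by an alternating $k$-linear form, evaluated at the points $u_1\wedge\cdots\wedge u_k$. Varying one factor gives a linearity test with three queries for every $k$. The three queries share $k-1$ factors, but a wedge product does not reveal its factors, and over a large field the queries are almost uncorrelated in pairs. Golowich [10] obtains expansion from low-rank matrices in a related way. We then amplify by direct sums, as Chan [7] does, and forget the order of the summands, as in [15].

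**Reduction 2.2.**

Step 0. **Initialization:** Given $\varepsilon,\delta\in(0,1)$, put $\tau=\varepsilon/4$ and $\rho=\tau^3/2$. Choose a power of two $q$ and an integer $R$ such that, with $\lambda=4/\sqrt q$,
$$\frac{1600}q+4\lambda+\frac4{R-1}\le\frac\rho2,\qquad R>400q^2\ln\frac2\rho. \tag{2.2}$$
Let $F=\mathbb F_q$ and $C=\lceil10(R+1)/\varepsilon\rceil$. These choices do not depend on $\delta$.

Step 1. **Coding:** Apply Theorem 2.1. Minimum distance is multiplicative under tensor products, so a fixed tensor power of the code has distance at most $d$ or at least $Cd$, for a new value of $d$. Its length is $O(N^c)$ for some $c=c(\varepsilon)$. Fix an integer $k\ge\max(2,3c/\delta)$.

Append zero coordinates, increasing the length by a bounded factor, so that the length is $m=s^k\ge Cd$. Then $s^3=O(N^\delta)$, and $d/m$ is bounded below by a positive constant. Let $H$ be a parity check matrix with rows and columns indexed by $[s]^k$, and fix an entry $H_{i_0j_0}=1$. Perform the remaining steps once for each $l^*\in[s]^k$.

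Step 2. **Checking:** Let $U=U_1\oplus\cdots\oplus U_k$, where each $U_\nu$ is a copy of $F^s\otimes F^s\otimes F^s$. For $x,y,u\in(F^s)^k$, let $[x,y,u]\in U^k$ be the tuple whose $\nu$th vector is $x_\nu\otimes y_\nu\otimes u_\nu\in U_\nu$. Identify an index in $[s]^k$ with the corresponding tuple of unit vectors. Write
$$x^i=\prod_\nu x_\nu(i_\nu),\qquad H(x,y)=\sum_{i,j}H_{ij}x^iy^j,$$
and let $I\in F^s\otimes F^s$ be the identity matrix.

A *check* is a pair $(e,e')$ of tuples in $U^k$. A $k$-linear form $Z$ on $U$ satisfies it if $Z(e)=Z(e')$. We use five kinds, with all choices uniform. A scalar on the right, including zero, is absorbed into $e'$.

1. Choose $\omega:[k]\to[k]$ and $u_\nu\in U_{\omega(\nu)}$. If $\omega$ is not a permutation, check $Z(u_1,\dots,u_k)=0$. Otherwise check that the value is unchanged when the vectors are put in the order of $U_1,\dots,U_k$.
2. Choose $x,y,u$ and check $Z([x,y,u])=H(x,y)Z([i_0,j_0,u])$.
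3. Choose $x$ and check $Z(x_1\otimes I,\dots,x_k\otimes I)=0$, where $x_\nu\otimes I\in U_\nu$.
4. Choose $l\in[s]^k$ and check $Z([i_0,j_0,l])=0$.
5. Take the trivial check $(e^*,e^*)$, where $e^*=[i_0,j_0,l^*]$.

Put $p_0=(8k)^{-k}$. Kinds 1, 2 and 3 have probability $1/5$ each, kind 4 has probability $p_0/5$, and kind 5 has the rest. Put $\zeta=p_0Cd/(5m)$.

Step 3. **Drawing Lines:** Let $\mathcal P=\{u_1\wedge\cdots\wedge u_k:u_\nu\in U\}$. There are no signs, since $F$ has characteristic two. A *line* is a map $\ell:F^2\to\mathcal P$ drawn as follows. Choose uniform $u_0,\dots,u_k\in U$, a random check $(e,e')$, and $g\in\{e,e'\}$ by a fair coin. A line of type 0 is
$$\ell(a)=(a_1u_0+a_2u_1)\wedge u_2\wedge\cdots\wedge u_k.$$
A line of type $j\in[k]$ is
$$\ell(a)=g_1\wedge\cdots\wedge g_{j-1}\wedge(a_1g_j+a_2u_j)\wedge u_{j+1}\wedge\cdots\wedge u_k,$$
except that for $j=k$ we redefine $\ell(a_1,0)=a_1e'_1\wedge\cdots\wedge e'_k$. Every line commutes with multiplication by scalars.

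Type $j\ge1$ has probability $w_j=q^{-2j}/(2^kK)$, where $K\ge1$ is the constant of Lemma 3.3. Type 0 has the remaining probability $w_0\ge1-2q^{-2}$. Put $\eta=w_k\zeta/5$. A line of type $k$ whose check is of kind 5 is *marked*. A line is marked with probability at least $w_k/5\ge\eta$.

Step 4. **Summing:** Let $t=\lceil R/\eta\rceil$ and $A=(F^2)^t$. Let $\Omega$ consist of the multisets of $t$ elements of $\mathcal P$. Draw independent lines $\ell_1,\dots,\ell_t$ and put
$$L(a^1,\dots,a^t)=\{\ell_1(a^1),\dots,\ell_t(a^t)\}.$$
Fix $c_0\in F$ of trace one. Let $\Delta$ equal $(c_0,0)$ at the first marked line and zero elsewhere. If no line is marked, let $\Delta=0$.

Since $\dim U=ks^3$ and $t$ is bounded by a constant, the $m$ block systems can be written down in time $2^{O(N^\delta)}$.

## 3. Analysis of the Verifier

We take the steps in order.

**Lemma 3.1.** *If the formula is satisfiable, then for some $l^*$ there is an alternating $k$-linear form $Z$ with $Z(e^*)=1$ that violates a random check with probability at most $\zeta/C$. If it is unsatisfiable, then for every $l^*$ every nonzero $k$-linear form violates a random check with probability at least $\zeta$.*

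Proof. A $k$-linear form $W$ on $U_1\times\cdots\times U_k$ is given by an array $(W_{ijl})$, with $W([x,y,u])=\sum W_{ijl}x^iy^ju^l$. If $W_{ijl}=H_{ij}v_l$, then
$$W(x_1\otimes I,\dots,x_k\otimes I)=\sum_i(Hv)_i\,x^i. \tag{3.1}$$

In the satisfiable case take a nonzero codeword $v$ of weight at most $d$, and $l^*$ with $v_{l^*}=1$. Put $W_{ijl}=H_{ij}v_l$ and
$$Z(u_1,\dots,u_k)=\sum_{\omega\in S_k}W(\mathrm{pr}_1u_{\omega(1)},\dots,\mathrm{pr}_ku_{\omega(k)}),$$
where $\mathrm{pr}_\nu$ is the projection onto $U_\nu$. If two arguments coincide, the terms cancel in pairs, so $Z$ is alternating. It restricts to $W$ and satisfies all checks of kinds 1, 2, 3 and 5. It violates at most a fraction $d/m$ of kind 4.

In the unsatisfiable case let $Z\ne0$. A nonzero multilinear form in at most $3k$ uniform vectors is nonzero with probability at least $(1-1/q)^{3k}\ge8^{-k}$. So if $Z$ violates any check of kinds 1–3, it violates a random check with probability at least $p_0/5\ge\zeta$.

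Otherwise let $W$ be the restriction of $Z$ to $U_1\times\cdots\times U_k$, and put $v_l=W_{i_0j_0l}$. Kind 1 shows that $W\ne0$. Kind 2 gives $W_{ijl}=H_{ij}v_l$, so $v\neq0$. Kind 3 and (3.1) give $Hv=0$. Expand $v$ in a basis of $F$ over $\mathbb F_2$. Some component is a nonzero binary codeword, so $v$ has weight at least $Cd$. Kind 4 now gives the bound. □

Let $\mu$ be the law of $\ell(a)$ for a random line and uniform $a\in F^2$. For $0\le j<k$, let $\mu_j$ be the law of $g_1\wedge\cdots\wedge g_j\wedge u_{j+1}\wedge\cdots\wedge u_k$. For fixed $a$, the point $\ell(a)$ has law

* $\mu_0$ for type 0 and $a\ne0$;
* $\mu_{j-1}$ for type $j\ge1$ and $a_2\ne0$;
* $\mu_j$ for type $1\le j<k$ and $a_2=0\ne a_1$.

**Lemma 3.2.** *If $E_\mu\varphi=0$ and $E_\mu\varphi^2=1$, then $E_\ell\big(E_a\varphi(\ell(a))\big)^2\le\lambda^2$.*

Proof. Put $M_j=E_{\mu_j}\varphi^2$ and $w'=w_0(1-q^{-2})\ge1-3q^{-2}$. The list above gives
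$$w'M_0+\sum_{j=1}^{k-1}w_j\frac{q-1}{q^2}M_j\le1. \tag{3.2}$$
Let $\varphi_1(\ell)$ and $\varphi_0(\ell)$ be the means of $\varphi(\ell(a))$ over $a_2\ne0$ and over $a_2=0$. Then
$$\big(E_a\varphi(\ell(a))\big)^2\le2(1-1/q)\varphi_1^2+2\varphi_0^2/q^2,$$
and $E\varphi_0^2\le q$. By (3.2), the types $j\ge1$ contribute at most
$$(1-1/q)\sum_{j=1}^kw_jM_{j-1}\le1/q$$
to $(1-1/q)E\varphi_1^2$.

For type 0, regard $u_1,\dots,u_k$ as the rows of a matrix. The function $\Phi=\varphi(u_1\wedge\cdots\wedge u_k)$ is invariant under left multiplication by $SL_k(F)$. Its Fourier coefficients, indexed by matrices $Y$ of the same shape, are therefore constant on $SL_k(F)$-orbits. Averaging over $u_1$ keeps exactly the coefficients for which the first row of $Y$ is zero.

The first row of a uniform element of $SL_k(F)$ is a uniform nonzero vector. So in the orbit of any $Y\ne0$, the fraction with zero first row is at most $(q^{k-1}-1)/(q^k-1)<1/q$. Hence
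$$E\big(E_{u_1}\Phi\big)^2\le(E_{\mu_0}\varphi)^2+M_0/q.$$
Two independent vectors $a,a'$ with nonzero second coordinates are proportional with probability $1/q$. When they are not, the first factors of $\ell(a)$ and $\ell(a')$ are independent and uniform. Thus, for type 0,
$$E\varphi_1^2\le(E_{\mu_0}\varphi)^2+2M_0/q.$$

We have $M_0\le3/2$ by (3.2). Since $\mu\ge w'\mu_0$ and $E_\mu\varphi=0$, the Cauchy–Schwarz inequality gives $(w'E_{\mu_0}\varphi)^2\le1-w'$. So $(E_{\mu_0}\varphi)^2\le1/q$, and type 0 contributes at most $4/q$. The total is at most $2(1/q+4/q)+2/q\le\lambda^2$. □

The lemma bounds the second singular value of the averaging operator from points to lines. The same bound holds for its adjoint and its tensor powers. We identify $L$ with $(\ell_1,\dots,\ell_t)$ and write $P=(\ell_1(a^1),\dots,\ell_t(a^t))$. Then all real functions $\Phi,\Psi$ satisfy
$$|\mathrm{Cov}(\Phi(P),\Psi(L))|\le\lambda\sqrt{\mathrm{Var}\,\Phi\cdot\mathrm{Var}\,\Psi}. \tag{3.3}$$

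The next lemma is a standard multilinearity test (cf. [4]).

**Lemma 3.3.** *There is $K=K(q,k)$ with the following property. Let $f:U^k\to F$. Suppose that for each $\nu\in[k]$ and uniform $u_0,\dots,u_k$, the map*
$$a\mapsto f(u_1,\dots,a_1u_0+a_2u_\nu,\dots,u_k)$$
*is $F$-linear with probability at least $1-b$. Then $f$ differs from some $k$-linear form on at most a fraction $Kb$ of $U^k$.*

Proof. First let $T$ map $U$ to a finite vector space over $F$. Suppose that for each $a\ne0$,
$$T(a_1u+a_2u')=a_1T(u)+a_2T(u') \tag{3.4}$$
with probability at least $1-b$. We claim that $T$ is within distance $10b$ of a linear map, and may assume $b<1/10$. By the Blum–Luby–Rubinfeld theorem [5], a map between abelian groups that fails additivity with probability at most $b<1/10$ is within $2b$ of an additive map $T'$. For a scalar $c\ne0$, the solutions of $T'(cu)=cT'(u)$ form a subgroup of density at least $1-5b>1/2$. So $T'$ is linear. This proves the claim and the case $k=1$.

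For $k>1$, let $T(u)$ be a $(k-1)$-linear form nearest to $f(\cdot,u)$. By induction, the mean distance between them is $O(b)$. Thus for $a\neq0$ the two sides of (3.4) differ at a uniform point of $U^{k-1}$ with overall probability $O(b)$. Distinct forms differ on at least a fraction $2^{-k}$ of the points. Hence (3.4) fails as an identity of forms with probability $O(b)$, and the claim completes the proof. □

**Lemma 3.4.** *Let the formula be unsatisfiable and let $z:\mathcal P\to F$. If $z\circ\ell$ is $F$-linear with probability at least $1-\eta$, then $\mu(z=0)\ge1/2$.*

Proof. On a line of type $j$, linearity fails with probability at most $\eta/w_j$. Lemma 3.3 gives a $k$-linear form $Z$ that differs from $z(u_1\wedge\cdots\wedge u_k)$ with probability $\epsilon_0\le2K\eta$.

For $j<k$, let $\epsilon_j$ be the probability that $Z(g_1,\dots,g_j,u_{j+1},\dots,u_k)$ differs from the value of $z$ at the corresponding wedge product. Let $\epsilon_k$ be the probability that $Z(g)\ne z(e'_1\wedge\cdots\wedge e'_k)$. If $z\circ\ell$ is linear, then $z(\ell(1,0))=z(\ell(1,1))+z(\ell(0,1))$. Applied to type $j$, this gives $\epsilon_j\le\eta/w_j+2\epsilon_{j-1}$. Therefore
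$$\epsilon_k\le\frac\eta{w_k}\Big(2q^{-2k}+\sum_{i\ge0}(2/q^2)^i\Big)\le\frac{2\eta}{w_k}.$$

If $Z(e)\ne Z(e')$, the event defining $\epsilon_k$ occurs for at least one of the two choices of $g$. So $Z$ violates a random check with probability at most $2\epsilon_k<\zeta$. By Lemma 3.1, $Z=0$. Hence $\mu(z=0)\ge w'(1-\epsilon_0)\ge1/2$. □

We must amplify this gap with only $O(1/\eta)$ summands. Repetition at this rate is possible on expanders [18]. We adapt the proof of Dinur and Steurer [8], adding a penalty for the label zero.

Put $\eta_1=\eta/q^2$. Let $\theta(0)=1-\eta_1$, and $\theta(\alpha)=1$ for $\alpha\in F\setminus\{0\}$. Let $h(\ell,\beta)\ge0$, where $\beta$ ranges over the linear maps $F^2\to F$. Define
$$(Th)(\ell)=\sum_\beta h(\ell,\beta),\qquad(Gh)(p,\alpha)=\theta(\alpha)\,E\Big[\sum_{\beta:\,\beta(a)=\alpha}h(\ell,\beta)\ \Big|\ \ell(a)=p\Big].$$
In the $L^2$ norms below we average over lines and points, and sum over labels.

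**Lemma 3.5.** *Let the formula be unsatisfiable and put $\xi=\eta_1/100$. Every nonnegative function $h$ of $t$ lines and $t$ labels satisfies*
$$\|G^{\otimes t}h\|^2\le(1-\xi)^t\|T^{\otimes t}h\|^2.$$

Proof. Both operators preserve nonnegativity, so we may replace $G$ by $T$ in one coordinate at a time. It is therefore enough to treat one coordinate.

Fix $r=Th$ with $Er^2=1$. By convexity we may assume that $h(\ell,\cdot)$ is supported on a single label $\beta_\ell$. Draw $p$ from $\mu$, and draw $(\ell,a)$ and $(\ell',a')$ independently subject to $\ell(a)=\ell'(a')=p$. Put $\alpha=\beta_\ell(a)$, $\alpha'=\beta_{\ell'}(a')$ and $Q=\theta(\alpha)^2\mathbf 1[\alpha=\alpha']$. Then
$$\|Gh\|^2=E[r(\ell)r(\ell')Q].$$
Suppose that this exceeds $1-\xi$. By Lemma 3.2, $E[r(\ell)r(\ell')]\le1-(1-\lambda^2)\mathrm{Var}\,r$. It follows that $\mathrm{Var}\,r\le2\xi$ and $E[r(\ell)r(\ell')(1-Q)]\le\xi$. Since $Er\ge0.98$, Chebyshev's inequality gives $\Pr[r<1/2]\le9\xi$. Thus
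$$E[1-Q]\le4\xi+18\xi<\eta_1/4. \tag{3.5}$$

Let $z(p)$ be a most likely value of $\alpha$ given $p$. Then $\Pr[z(p)\ne\alpha]\le\Pr[\alpha\ne\alpha']\le\eta_1$. So $z\circ\ell=\beta_\ell$ with probability at least $1-q^2\eta_1=1-\eta$. By Lemma 3.4, $\Pr[\alpha=0]\ge1/2-\eta_1\ge1/4$. This gives $E[1-Q]\ge\eta_1/4$, contrary to (3.5). □

**Lemma 3.6.** *If the formula is unsatisfiable, every system produced by Reduction 2.2 is $\varepsilon$-quasi-random.*

Proof. Suppose that $f$ violates (2.1), and regard it as a symmetric function on $\mathcal P^t$. Let $\chi(x)=(-1)^{\mathrm{Tr}\,x}$. The characters of $A$ are the functions $\chi(\sum_j\beta_j(a^j))$ with $\beta_j:F^2\to F$ linear. Write $\beta(a)=(\beta_j(a^j))_j\in F^t$.

*Extracting labels.* By (3.3), $E|\widehat{f\circ L}(0)|\le\lambda\le\varepsilon/2$. Let $B=B(L)$ be uniform among the $\beta\ne0$ that maximize $|\widehat{f\circ L}(\beta)|$. Then $E|\widehat{f\circ L}(B)|\ge2\tau$. For $P\in\mathcal P^t$ and $\alpha\in F^t$, put
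$$f^*(P,\alpha)=E_{c\in(F\setminus\{0\})^t}\,f(c_1P_1,\dots,c_tP_t)\,\chi\Big(\sum_jc_j\alpha_j\Big).$$
Lines commute with scalars, so $\widehat{f\circ L}(\beta)=E_af^*(P,\beta(a))$. Hence $|f^*(P,B(a))|\ge\tau$ with probability at least $\tau$.

Fix $P$, and suppose that $M$ labels $\alpha$ satisfy $|f^*(P,\alpha)|\ge\tau$. On $(F\setminus\{0\})^t$, distinct characters have inner product at most $1/(q-1)$ in absolute value. The Cauchy–Schwarz inequality gives $(M\tau)^2\le M+M^2/(q-1)$. So $M\le2/\tau^2$ by (2.2). Let $X=X(P)$ be uniform among these labels, or zero if there are none. Then
$$\Pr[X=B(a)]\ge\tau^3/2=\rho. \tag{3.6}$$

*Matching labels have few zeros.* Let $J,J'\subseteq[t]$ be the supports of $X$ and $B$. Since $f$ is symmetric, their laws are invariant under permutations of $[t]$. Let $\psi(J)$ be the unit vector in the direction of $\mathbf 1_J-\frac{|J|}t\mathbf 1$, or zero if $J$ is empty or full. The matrix $E[\psi(J)\psi(J)^{\mathsf T}]$ is a multiple of the projection onto $\mathbf 1^\perp$, with factor at most $1/(t-1)$.

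Apply (3.3) to corresponding entries of $E[\psi(J)\psi(J)^{\mathsf T}\mid P]$ and $E[\psi(J')\psi(J')^{\mathsf T}\mid L]$. Summing over the entries and using the Cauchy–Schwarz inequality, we get
$$E\langle\psi(J),\psi(J')\rangle^2\le\frac1{t-1}+\lambda. \tag{3.7}$$

For $j\in J'$, the value $B_j(a^j)$ is zero with probability $1/q$. By Markov's inequality, at most $|J'|/1600$ of these values are zero, except with probability $1600/q$. Outside this exception, suppose that $X=B(a)$ and $t-|J|\ge t/800$. Then $J\subseteq J'$, $|J|\ge|J'|/2>0$ and $t-|J'|\ge(t-|J|)/2$. Consequently
$$\langle\psi(J),\psi(J')\rangle^2=\frac{|J|\,(t-|J'|)}{|J'|\,(t-|J|)}\ge\frac14.$$
By (3.6), (3.7) and (2.2), with probability at least $\rho/2$ we have $X=B(a)$ and $X$ has fewer than $t/800$ zeros.

*The contradiction.* Let $h(L,\beta)=\Pr[B(L)=\beta]$, so that $T^{\otimes t}h=1$. We obtain
$$\frac\rho2(1-\eta_1)^{t/800}\le E\Big[\mathbf 1[X=B(a)]\prod_j\theta(X_j)\Big]=E\big[(G^{\otimes t}h)(P,X)\big]\le\|G^{\otimes t}h\|.$$
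By Lemma 3.5, the right side is at most $e^{-\eta_1t/200}$. Since $1-\eta_1\ge e^{-2\eta_1}$, this yields $\rho/2\le e^{-\eta_1t/400}\le e^{-R/(400q^2)}$, contrary to (2.2). □

We can now prove the main result.

**Theorem 3.7.** *For all $\varepsilon,\delta\in(0,1)$, Reduction 2.2 runs in time $2^{O(N^\delta)}$. If the formula is satisfiable, at least one of the systems produced is $\varepsilon$-linear. Otherwise all are $\varepsilon$-quasi-random. Hence, under H, no quasi-polynomial-time algorithm accepts all $\varepsilon$-linear block systems and rejects all $\varepsilon$-quasi-random ones.*

Proof. Lemma 3.6 covers the unsatisfiable case. In the satisfiable case take $l^*$ and $Z$ from Lemma 3.1. Since $Z$ is alternating, $z(u_1\wedge\cdots\wedge u_k)=Z(u_1,\dots,u_k)$ is well defined. Put
$$\sigma(\{P_1,\dots,P_t\})=\mathrm{Tr}\sum_jz(P_j).$$
The map $z\circ\ell$ is linear unless $\ell$ has type $k$ and its check is violated. This has probability at most $w_k\zeta/C=5\eta/C$. On a marked line, $z(\ell(c_0,0))=c_0$. So $\sigma\circ L$ is linear and $\sigma(L(\Delta))=1$, except with probability
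$$5t\eta/C+(1-\eta)^t\le5(R+1)/C+e^{-R}\le\varepsilon.$$

Finally, an algorithm that takes time $2^{(\log M)^{c}}$ on inputs of size $M$ would decide SAT in time $2^{O(N^{c\delta})}$ for every $\delta$. □

## 4. Inapproximability of DSP

We use two kinds of queries. In both, the $a_i$ are independent and uniform in $A$.

* The *parity test* $D_{r,b}$, for $r\ge3$ and $b\in\{0,1\}$, reads $L(a_1),\dots,L(a_{r-1})$ and $L(a_1+\cdots+a_{r-1}+b\Delta)$.
* The *graph test* of [19, 13], for a simple graph with $r$ edges, reads $L(a_i+a_j)$ for every edge $ij$.

Each single query has law $\pi$. In an $\varepsilon$-linear system, $\pi(\sigma=1)$ is within $\varepsilon$ of $1/2$. Moreover, the bits read by $D_{r,b}$ are within statistical distance $\varepsilon$ of a uniform string of parity $b$.

**Lemma 4.1.** *Let $\omega_1,\dots,\omega_r$ be the queries of either test in an $\varepsilon$-quasi-random system. For all $f_1,\dots,f_r:\Omega\to[0,1]$,*
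$$\Big|E\prod_if_i(\omega_i)-\prod_iE_\pi f_i\Big|\le r\varepsilon.$$

Proof. Replace the functions by their means one at a time. To replace $f_i$, put $f=f_i-E_\pi f_i$. We can condition on $L$ and on all but two independent uniform vectors $a,a'$, so that $\omega_i=L(a+a'+a_0)$ for a fixed $a_0$, and every other query depends on at most one of $a,a'$. For the graph test, use the ends of the $i$th edge. For the parity test, use the arguments of two other queries.

The conditional error is $E[f(L(a+a'+a_0))g(a)g'(a')]$ with $|g|,|g'|\le1$. By Fourier expansion and Parseval's identity, its absolute value is at most $\max_\beta|\widehat{f\circ L}(\beta)|$. Now use (2.1). □

It is convenient to give the vertices nonnegative masses, and to ask for a set of half the total mass. Edges are tuples of bounded length with bounded total weight. For $y\in[0,1]^V$, let $w(y)$ be the expected objective when each occurrence of a vertex $v$ is put in $S$ independently with probability $y_v$.

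**Lemma 4.2.** *For fixed $\varepsilon$, an instance with masses can be converted in polynomial time into an ordinary instance with the following properties. A set with a fraction $1/2\pm O(\varepsilon)$ of the mass gives a bisection whose value is smaller by at most $O(\varepsilon)$. Every bisection has value $w(y)\pm O(\varepsilon)$ for some $y$ with a fraction $1/2\pm O(\varepsilon)$ of the mass.*

Proof. Normalize the masses $m_v$ to sum to one. Replace $v$ by $2(\lceil1/\varepsilon\rceil+\lfloor m_v|V|/\varepsilon^2\rfloor)$ copies. The shares of the copies differ from the masses by $O(\varepsilon)$ in total. Spread the weight of each edge evenly over the corresponding tuples of copies. Discard the tuples with a repeated copy, which have weight $O(\varepsilon)$.

For the first assertion, take all copies of the set, and move uniformly random vertices from the larger side until the sides are equal. Each vertex moves with probability $O(\varepsilon)$. For the second, let $y_v$ be the fraction of the copies of $v$ in $S$. □

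The DSP instance is an incidence graph, as in [9]. Each $\omega\in\Omega$ is a vertex of mass $\frac{21}8\pi(\omega)$. For $b=0,1$, each triple $T$ in the support of $D_{3,b}$ is a further vertex, of mass $D_{3,b}(T)$. It is joined to each of its three members by an edge of weight $\frac{2-b}3D_{3,b}(T)$. Half the total mass is $37/16$.

**Lemma 4.3.** *After the conversion of Lemma 4.2, the optimum is at least $5/4-O(\varepsilon)$ for an $\varepsilon$-linear system, and at most $1.1337+O(\varepsilon)$ for an $\varepsilon$-quasi-random system.*

Proof. In the linear case take the positions with $\sigma=1$, the triples of $D_{3,1}$ with three such members, and the triples of $D_{3,0}$ with exactly two. Up to $O(\varepsilon)$, the mass is $\frac{21}{16}+\frac14+\frac34=\frac{37}{16}$, and the value is $\frac14+\frac34\cdot\frac43=\frac54$.

In the quasi-random case take $y$ from Lemma 4.2, and write $E_\pi y=\frac12+x$. The mass that $y$ puts on triples is $1-\frac{21}8x\pm O(\varepsilon)$. Charge a price $c\in[0,1]$ for each unit of this mass. Then
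$$w(y)\le c\Big(1-\frac{21}8x\Big)+\sum_{b=0}^1E_{D_{3,b}}\Big(\frac{2-b}3(y_{\omega_1}+y_{\omega_2}+y_{\omega_3})-c\Big)_++O(\varepsilon).$$
By convexity, we may replace the $y_{\omega_i}$ by independent bits with these means. By Lemma 4.1, the law of their sum is within $O(\varepsilon)$ of that of $Y\sim\mathrm{Bin}(3,\frac12+x)$. Thus $w(y)\le\Gamma_c(x)+O(\varepsilon)$, where
$$\Gamma_c(x)=c\Big(1-\frac{21}8x\Big)+E\Big(\frac Y3-c\Big)_++E\Big(\frac{2Y}3-c\Big)_+.$$
Expanding gives
$$\begin{aligned}
\Gamma_{1/3}(x)&=\tfrac76+\tfrac{17}8x+\tfrac23\big(\tfrac12-x\big)^3,\\
\Gamma_{2/3}(x)&=\tfrac98+\tfrac32x^2-\tfrac13x^3,\\
\Gamma_1(x)&=\tfrac54-\tfrac{13}8x+x^2.
\end{aligned}$$
On $[-\frac12,\frac12]$ the first function is increasing and the third is decreasing. Put $x_0=0.0755$.

* If $x\le-x_0$, then $\Gamma_{1/3}(x)\le\Gamma_{1/3}(-x_0)<1.1334$.
* If $|x|\le x_0$, then $\Gamma_{2/3}(x)\le\frac98+\frac32x_0^2+\frac13x_0^3<1.1337$.
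* If $x\ge x_0$, then $\Gamma_1(x)\le\Gamma_1(x_0)<1.1331$. □

Since $1.1337/1.25<0.907$, Lemma 4.3 and Theorem 3.7 with small $\varepsilon$ give the following.

**Theorem 4.4.** *Under H, no quasi-polynomial-time algorithm has ratio 0.907 for DSP.*

The other problems need simpler gadgets, of the kind used for unconstrained problems in [12, 20].

**Theorem 4.5.** *Under H, no quasi-polynomial-time algorithm has a constant ratio greater than*

(a) *$11/12$ for UC;*

(b) *$21/22$ for DUC;*

(c) *$2^{h-r}$ for DSP in weighted $r$-uniform hypergraphs, where $r\ge3$ is fixed and $h$ is the least positive integer with $h(h+1)/2\ge r$. For $r=3$ this is $1/2$.*

Proof. Give $\Omega$ the masses $\pi$ and all other vertices mass zero. In the quasi-random case every $y$ from Lemma 4.2 then has $E_\pi y=\frac12\pm O(\varepsilon)$. By convexity and Lemma 4.1, as above, we may bound its value by treating the queried positions as independent fair bits. Let $Y$ be the number of queried positions in $S$. We omit terms $O(\varepsilon)$.

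(a) Add a vertex for each tuple $T$ of $D_{4,1}$, joined to its members by edges of weight $\frac14D_{4,1}(T)$. On its better side it earns $\max(Y,4-Y)/4$ per unit of probability. For odd $Y$ this is $3/4$. For independent bits its mean is $11/16$.

(b) Add a vertex for each triple $T$ of $D_{3,1}$. Give it an arc of weight $\frac23D_{3,1}(T)$ to each member, and an arc of weight $\frac13D_{3,1}(T)$ from each member. The total weight is 3. On its better side the vertex loses $\min(2(3-Y),Y)/3$ per unit of probability. The mean loss is $1/4$ for uniform strings of odd parity, and $3/8$ for independent bits. The ratio is $(3-\frac38)/(3-\frac14)=21/22$.

(c) Take a graph with $r$ edges on $h+1$ vertices. Use the query tuples of its graph test as hyperedges, weighted by their probabilities. If $\sigma\circ L$ is linear, all queries lie in $\{\sigma=0\}$ whenever the $h+1$ bits $\sigma(L(a_i))$ agree. This has probability at least $2^{-h}$. In the quasi-random case every bisection has value $2^{-r}$. □

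## 5. Discussions

Three queries cannot be reduced to two. For two queries, the largest deviation from independence is the cut norm of an explicit matrix, and this can be approximated within a constant factor in polynomial time [1].

Our results do not give NP-hardness. The reduction lists all vectors of a space of dimension $N^{\Theta(1/k)}$, and the number of summands grows at least exponentially with $k$. A version of Theorem 3.7 with polynomial size would give the bounds of Section 4 for polynomial-time algorithms under P ≠ NP.

We have not determined the exact threshold of DSP, and we do not claim that 0.907, 11/12 or 21/22 is optimal. Larger gadgets may lower these numbers. For hypergraphs, replacing (2.1) by a bound on higher Gowers norms would reduce the factor $2^{O(\sqrt r)}$ to $O(r)$.
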